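\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\bibpunct{(}{)}{,}{a}{}{,}
\usepackage{algpseudocode}
\newtheorem{mythm}{Theorem}
\newtheorem{mylem}{Lemma}
\newcommand{\Mta}{M$_{\mathrm{t}\alpha}$}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\allowdisplaybreaks

\begin{document}
\title{Mixing the Latent Multinomial}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{SB} prove that a particular lattice basis is a Markov basis whenever the configuration matrix of a latent multinomial model is binary and contains the identity matrix. Their theorem makes the sampler for the latent counts irreducible, but gives no rate of convergence. We prove that the same basis mixes rapidly for every data set. With the cell probabilities held fixed, the Gibbs sampler along this basis has a relaxation time, measured in sweeps, that is bounded independently of the observed counts and of the number of latent histories. From any initial value it converges in $O(\log n)$ iterations, where $n$ is the number of records. The original Metropolis algorithm has relaxation time $O(n)$. These results hold for all nonnegative integer matrices containing the identity, with a flat, scale or negative binomial prior on abundance. We also give explicit bounds for the multinomial and Poisson models. Two examples show that the orders in $n$ are sharp, and that outside this class every lattice basis that is a Markov basis can have unbounded relaxation time.
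\end{abstract}

\section{Introduction}\label{sect:intro}

Capture-recapture studies that identify animals from genetic samples or photographs can produce several records for one individual. A genotyping error creates a spurious animal \citep{Link}, and photographs of the left and right flanks may be impossible to match \citep{BH,McC}. The latent multinomial model of \citet{Link} describes such data by
\[
\bm y=\bm A\bm x .
\]
Here $\bm y$ counts the recorded histories, $\bm x$ counts the true histories, and the configuration matrix $\bm A$ has $k$ rows, $d>k$ columns and nonnegative integer entries. We write $n=\sum_i y_i\ge1$ for the number of records and $N=\sum_jx_j$ for the abundance. True histories that leave no record are pooled into one null history, so $\bm A$ has at most one zero column.

Given $N$, the vector $\bm x$ is multinomial with positive cell probabilities $\bm p$. We consider the priors $[N]\propto\rho^N\Gamma(N+\beta)/N!$ with $0<\rho\le1$ and $\beta\ge0$. They include the flat prior ($\rho=\beta=1$), the scale prior $1/N$ ($\rho=1$, $\beta=0$) and the negative binomial priors. With $\bm q=\rho\bm p$, the full conditional distribution of $\bm x$ is
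\begin{equation}\label{eq:mult}
\pi(\bm x)\propto\Gamma(N+\beta)\prod_j\frac{q_j^{x_j}}{x_j!}
\end{equation}
on the fiber $\mathcal F_{\bm y}=\{\bm x\in\mathbb N^d:\bm A\bm x=\bm y\}$. Independent Poisson counts with positive means $\bm\lambda$, which arise from a Poisson prior on $N$, give instead
\begin{equation}\label{eq:pois}
\pi_{\bm\lambda}(\bm x)\propto\prod_j\frac{\lambda_j^{x_j}}{x_j!},\qquad \bm x\in\mathcal F_{\bm y}.
\end{equation}

These distributions are sampled using a finite set $\mathcal B$ of moves, that is, integer vectors in the kernel of $\bm A$. \citet{SB}, hereafter SB2015, study what we call the unit-step algorithm. It proposes $\bm x\pm\bm v$, with the sign and the move $\bm v\in\mathcal B$ chosen uniformly, and applies the Metropolis rule. We also study the Gibbs version in Figure~\ref{fig:alg}, due to \citet{DS}, which draws the step length from its conditional distribution. One can also take the moves in a fixed order, as \citet{Link} do. We call one such pass of Gibbs updates a systematic sweep.

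\begin{figure}[ht]
\begin{algorithmic}[1]
\State Take any $\bm x\in\mathcal F_{\bm y}$
\Loop
\State Choose $\bm v\in\mathcal B$ uniformly
\State Draw $t\in\mathbb Z$ with probability proportional to $\pi(\bm x+t\bm v)$
\State Replace $\bm x$ by $\bm x+t\bm v$
\EndLoop
\end{algorithmic}
\caption{The Gibbs sampler with moves $\mathcal B$. The target $\pi$ is zero outside the fiber.}
\label{fig:alg}
\end{figure}

Theorem 1 of SB2015 states that if $\bm A$ is binary and contains the identity matrix, then an explicit lattice basis $\mathcal L$ connects every fiber. An analyst also needs to know how long to run the chain, and whether the answer deteriorates when counts are large or very unequal. Connectivity does not settle this. In Section~\ref{sect:lists} we give a four-list model in which a lattice basis connects every fiber, and yet the Gibbs sampler has relaxation time at least of order $\sqrt n$.

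We show that this cannot happen for the basis of SB2015. Section~\ref{sect:back} defines the relaxation time and reviews earlier work. Section~\ref{sect:main} states the results, and Sections~\ref{sect:three} and~\ref{sect:lists} show their limits. Complete proofs are in the supplementary materials that follow the discussion.

\section{Introduction to mixing on fibers}\label{sect:back}

A lattice basis is a basis, over the integers, of the group of all moves. A Markov basis is a set of moves for which the unit-step algorithm is irreducible on every fiber. A Markov basis must generate the group of moves, so a lattice basis that is a Markov basis has the least possible size.

The line through $\bm x$ in direction $\bm v$ is $(\bm x+\mathbb Z\bm v)\cap\mathcal F_{\bm y}$. Let $E_{\bm v}f$ be the conditional mean of a function $f$ on this line, and let $\|\cdot\|$ be the norm of $L^2(\pi)$. Each $E_{\bm v}$ is an orthogonal projection, and the sampler in Figure~\ref{fig:alg} is the average of these projections. The \emph{relaxation time} $\tau(\mathcal B)$ is the least constant such that
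\[
\Var f\le\tau(\mathcal B)\sum_{\bm v\in\mathcal B}\|f-E_{\bm v}f\|^2\qquad\text{for all }f\in L^2(\pi).
\]
The spectral gap of the sampler is $1/\{|\mathcal B|\tau(\mathcal B)\}$, so $\tau$ is measured in sweeps of $|\mathcal B|$ iterations. A finite value implies that the fiber is connected. After $t$ iterations from $\bm x$, the total variation distance from $\pi$ is at most
\begin{equation}\label{eq:tv}
\tfrac12\,\pi(\bm x)^{-1/2}\exp[-t/\{|\mathcal B|\tau(\mathcal B)\}]
\end{equation}
\citep[see][]{LP}. A natural initial value, such as the one with no errors, can have probability exponentially small in $n$. A logarithmic bound on burn-in therefore needs more than a bound on $\tau$.

Connectivity by lattice bases is well understood. \citet{FS} give an algebraic criterion in terms of sign patterns, and \citet{HK} give conditions aimed at statistical applications. When a fixed small basis is unavailable, \citet{BSNP} and \citet{HMV} let the moves change as the chain runs.

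Results on rates mostly concern the uniform distribution on a fiber. \citet{Win} shows that unit steps become slow as the fiber is dilated. \citet{SW} bound the second eigenvalue of the uniform Gibbs sampler for so-called augmenting bases, and give conditions under which the gap stays bounded away from zero in fixed dimension. The closest work to ours is that of \citet{HMTV}. They establish rapid mixing of uniform sampling for a class of bases of minimum size, and also examine these bases under Poisson models.

Our results treat the multinomial target (\ref{eq:mult}), including the unbounded null count. They hold simultaneously for all $\bm y$, with no assumption that the counts grow in proportion or fit the model. The bounds on $\tau$ do not involve the number of latent histories, and the bound on burn-in covers every initial value. We know of no earlier bound for $\mathcal L$ with these properties.

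\section{Rapid Mixing under Simple Corruptions}\label{sect:main}

Suppose that each observable history is also an error-free true history. After reordering the columns,
\begin{equation}\label{eq:form}
\bm A=(\bm I_k,\ \bm B,\ \bm 0),\qquad \bm x=(\bm s,\ \bm z,\ x_0).
\end{equation}
The counts $s_i=x_i$, $1\le i\le k$, belong to error-free histories. The counts $z_j=x_{k+j}$, $1\le j\le m$, belong to corrupted histories, whose columns $\bm b_j=(b_{1j},\ldots,b_{kj})'$ are nonzero. The null history has index $0$. If there is none, we omit its count and its move and put $q_0=0$. The basis $\mathcal L$ of SB2015 consists of
\[
\bm v_0=\bm e_0,\qquad \bm v_j=\bm e_{k+j}-\sum_{i=1}^kb_{ij}\bm e_i\quad(1\le j\le m),
\]
where the $\bm e_j$ are unit vectors. We do not require $\bm B$ to be binary. Let $r$ be the largest column sum of $\bm A$, which is the largest number of records that one individual can produce.

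\begin{mythm}\label{thm:main}
Let $\bm A$ be a nonnegative integer matrix of the form (\ref{eq:form}), let the target be (\ref{eq:mult}), and suppose that $q_i\ge\eta>0$ for $1\le i\le k$. Then the following hold for the lattice basis $\mathcal L$ and every nonzero $\bm y\in\mathbb N^k$.
\begin{itemize}
\item[(i)] The Gibbs sampler has $\tau(\mathcal L)\le C_1$.
\item[(ii)] From every initial value, and for each $l=1,2,\ldots$, the Gibbs sampler is within $2^{-l}$ of $\pi$ in total variation after $l\lceil C_2\log(n+2)\rceil$ iterations.
\item[(iii)] The unit-step algorithm has spectral gap at least $1/(C_3|\mathcal L|n)$.
\end{itemize}
The constants $C_1$ and $C_3$ depend only on $r$, $\eta$ and $\beta$. The constant $C_2$ depends only on $\bm A$, $\bm q$ and $\beta$.
\end{mythm}

Part (i) contains the conclusion of SB2015 that $\mathcal L$ is a Markov basis. It rests on an explicit bound that can be evaluated before any sampling is done. For positive $\bm\lambda$ define the polynomial
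\[
H(\bm t)=\sum_{j=1}^mH_j(\bm t),\qquad H_j(\bm t)=a_j\prod_{i=1}^kt_i^{b_{ij}},\qquad a_j=\lambda_{k+j}\prod_{i=1}^k\lambda_i^{-b_{ij}},
\]
and put
\[
D=\max_i\partial_iH(\bm y),\qquad
\varepsilon=\binom r2\max_{i,i'}\partial_i\partial_{i'}H(\bm y),\qquad
\kappa=\frac{r^2D^2}{1-\varepsilon}.
\]
To interpret $D$, suppose that $y_i=\lambda_i$ for all $i$. Then $\partial_iH(\bm y)$ is the expected number of records of type $i$ from corrupted histories divided by the expected number from the error-free history. If $\bm y$ and $\bm\lambda$ are multiplied by a common factor, $D$ is unchanged and $\varepsilon$ is divided by that factor.

\begin{mythm}\label{thm:explicit}
Let $\bm A$ be a nonnegative integer matrix of the form (\ref{eq:form}).
\begin{itemize}
\item[(i)] For the Poisson target (\ref{eq:pois}), suppose that $\varepsilon<1$. Then $\tau(\mathcal L)\le4(1+\kappa)$. A systematic sweep through $\mathcal L$, in any order, multiplies the $\chi^2$ divergence from the target by at most $\kappa/(1+\kappa)$.
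\item[(ii)] For the multinomial target (\ref{eq:mult}), evaluate $\varepsilon$ and $\kappa$ at $\bm\lambda=n\bm q/\{2r(1-q_0)\}$. If $n\ge2r^2$ and $\varepsilon\le1/r$, then $\tau(\mathcal L)\le32r(1+\kappa)$.
\end{itemize}
\end{mythm}

There is no requirement that $D$ be small, so errors need not be rare.

Consider model \Mta{} of \citet{Link} with $K$ occasions. Each capture is identified correctly with probability $\alpha$, and otherwise becomes a separate record with a single capture. Here $r=K$, and Theorem~\ref{thm:main} applies for every $K$ and all parameter values in $(0,1)$. For the Poisson version, let $\phi=(1-\alpha)/\alpha$ and let $\lambda_0$ be the expected number of animals never caught. A true history with $e\ge1$ errors has $a_j=(\phi/\lambda_0)^e$ if it also has a correct identification, and $a_j=\lambda_0(\phi/\lambda_0)^e$ otherwise. Such a history is determined by its correctly identified part and its set of error occasions. Thus $H$ is bounded, coefficient by coefficient, by $(\lambda_0+T)\{\exp(\phi T/\lambda_0)-1\}$, where $T=\sum_it_i$. With $\gamma=\phi n/\lambda_0$, differentiation gives
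\[
D\le(\phi+2\gamma)\exp(\gamma),\qquad
\varepsilon\le\binom K2\frac{\phi}{\lambda_0}(2+\phi+\gamma)\exp(\gamma).
\]
If $\phi$ and $\gamma$ are bounded and $\lambda_0$ exceeds a sufficiently large multiple of $K^2$, the relaxation time is $O(K^2)$ sweeps, although there are $3^K$ latent counts.

For $K=2$ we have exactly $H=\phi(t_{01}+t_{10})+(2\phi+\phi^2)t_{01}t_{10}/\lambda_0$. Take the data $\bm y=(363,22,174)'$ used by SB2015 and the illustrative values $\alpha=0.95$ and $\lambda_0=40$. Then $D<1.04$ and $\varepsilon<0.003$, so each systematic sweep multiplies the $\chi^2$ divergence by less than $0.82$.

\section{Example: Two Kinds of Error}\label{sect:three}

The matrix $\bm A=(1,1,1)$ describes one type of record that is either correct or subject to one of two errors. Here $N=n$, and $(s,z_1,z_2)$ is multinomial under $\pi$. This model shows that the orders in Theorem~\ref{thm:main} cannot be improved.

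Take $\bm p=(1/3,1/3,1/3)$ and start from $s=n$. A Gibbs update along $\bm v_j$ reassigns each individual counted in $s$ or $z_j$ to one of these two classes by a fair coin. Given the first $t$ moves chosen, $z_1$ is therefore binomial with a success probability that is a multiple of $2^{-t}$. This probability differs from $1/3$ by at least $2^{-t}/3$. For $t\le\frac14\log_2n$, the conditional mean of $z_1$ is at least $n^{3/4}/3$ away from $n/3$. By Chebyshev's inequality the total variation distance from $\pi$ then tends to one, so the logarithm in part (ii) is necessary.

With the same $\bm p$, the count $z_1$ has variance $2n/9$ and changes by at most one in a unit step. The unit-step gap is thus at most $9/(4n)$, matching part (iii).

Finally take $\bm p=(\eta,(1-\eta)/2,(1-\eta)/2)$ and $f=z_1-z_2$, so that $\Var f=n(1-\eta)$. On any line $f$ has the same variance as $s$, which is binomial there. Hence $\|f-E_{\bm v_j}f\|^2\le\E s=n\eta$ and $\tau(\mathcal L)\ge(1-\eta)/(2\eta)$. The constant in part (i) must depend on $\eta$.

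\section{Example: List Totals}\label{sect:lists}

Suppose that there are four lists, that each individual appears on exactly two, and that only the list totals are released. The matrix $\bm A$ is binary, with columns indexed by the six pairs of lists, and does not contain the identity. Put
\[
\bm u_1=\bm e_{12}+\bm e_{34},\qquad \bm u_2=\bm e_{13}+\bm e_{24},\qquad \bm u_3=\bm e_{14}+\bm e_{23}.
\]
The moves are the integer combinations $\sum t_i\bm u_i$ with $\sum t_i=0$. Each nonempty fiber is a translate of a triangle $\{\sum t_i\bm u_i:\bm t\in\mathbb N^3,\ \sum t_i=M\}$. Any two of the three differences $\bm u_i-\bm u_j$ therefore form a lattice basis that is a Markov basis. The fiber $\{\bm u_1,\bm u_2,\bm u_3\}$ shows that, up to sign, there are no others. Give the six cells equal probabilities. By symmetry it is enough to consider $\mathcal B=\{\bm u_2-\bm u_1,\bm u_2-\bm u_3\}$.

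For $\bm y=(M^2+M,M,M^2+M,M)'$, the fiber consists of the points $M^2\bm e_{13}+\sum t_i\bm u_i$ with $\bm t\in\mathbb N^3$ and $\sum t_i=M$, and
\[
\pi(\bm t)\propto\frac1{(t_1!)^2\,(t_3!)^2\,t_2!\,(t_2+M^2)!}.
\]
Along either move, increasing $t_2$ by one multiplies $\pi$ by at most $1/(t_2+1)$. On every line, $t_2$ is therefore stochastically smaller than a Poisson variable of mean one. Its mean is at most $1$ and its second moment is at most $2$. For $f=t_1-t_3$ this gives $\sum_{\bm v\in\mathcal B}\|f-E_{\bm v}f\|^2\le4$.

Given $t_2$, put $R=M-t_2$. Then $t_1$ is hypergeometric with variance $R^2/\{4(2R-1)\}\ge R/8$, and $f=2t_1-R$. Thus $\Var f\ge(M-1)/2$ and
\[
\tau(\mathcal B)\ge(M-1)/8,\qquad\text{where } n=2M^2+4M .
\]
The hypothesis of Theorem~\ref{thm:main} cannot be replaced by the existence of a lattice basis that is a Markov basis, even for binary matrices.

\section{Discussion}

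For the models covered by SB2015, a Markov basis of the smallest possible size already has a relaxation time that is bounded over all data sets. Additional moves can improve this only by a constant factor. Step length matters more: Gibbs updates have bounded relaxation time, whereas unit steps can need order $n$. A Gibbs update is a negative binomial draw for $x_0$, or a draw from at most $n+1$ values for $z_j$.

The results concern the update of $\bm x$, including $N$, given the cell probabilities. The constant $C_1$ is uniform over parameter values that keep the error-free probabilities above a fixed level. We make no claim about the full sampler that also updates the capture and error probabilities, whose speed depends on how well the data identify them. The constants in Theorem~\ref{thm:main} can be large, and the bound obtained for $C_1$ grows rapidly with $r$. For a particular data set, Theorem~\ref{thm:explicit} is the more informative statement whenever its conditions hold.

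\section*{Supplementary Materials}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

\subsection{A variance inequality for the Poisson model}

In this subsection and the next the target is (\ref{eq:pois}). The null count is independent of the others, and we leave it out until the end of Section~\ref{s:sweep}. We identify the fiber with $\{\bm z\in\mathbb N^m:\bm s=\bm y-\bm B\bm z\ge\bm0\}$, so that $\bm v_j$ becomes the unit vector $\bm e_j$. Decreasing a positive coordinate never leaves this set. Define
\[
c_j(\bm z)=a_j\prod_is_i(s_i-1)\cdots(s_i-b_{ij}+1),\qquad
\nabla_jf(\bm z)=f(\bm z+\bm e_j)-f(\bm z).
\]
Then $c_j(\bm z)>0$ exactly when $\bm z+\bm e_j$ is in the fiber, and
\begin{equation}\label{eq:balance}
\pi_{\bm\lambda}(\bm z)c_j(\bm z)=\pi_{\bm\lambda}(\bm z+\bm e_j)(z_j+1).
\end{equation}
In particular $\E c_j=\E z_j$. Functions may be extended arbitrarily outside the fiber, since those values receive zero weight. Put $\mathcal E(f)=\sum_j\E[c_j(\nabla_jf)^2]$.

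The interaction between two moves has a sampling interpretation. Fix $\bm z$ with $c_jc_l>0$, where $j=l$ is allowed, and take an urn with $s_i$ balls of color $i$. Let $S_j$ be a uniformly chosen set having $b_{ij}$ balls of color $i$ for each $i$. Choose $S_l'$ independently in the same way using $\bm b_l$. Then
\begin{equation}\label{eq:urn}
P_{jl}:=1-\frac{c_l(\bm z+\bm e_j)}{c_l(\bm z)}=\Pr(S_j\cap S_l'\ne\varnothing)=\sum_i\frac{b_{ij}b_{il}}{s_i}-Q_{jl}.
\end{equation}
The sum is the expected size of $S_j\cap S'_l$, with terms having $s_i=0$ read as zero. By the Bonferroni inequalities, $Q_{jl}=Q_{lj}$ lies between zero and the expected number of pairs in $S_j\cap S_l'$. We set $P_{jl}=Q_{jl}=0$ when $c_jc_l=0$.

For a fixed pair of balls with colors $i$ and $i'$, possibly equal, cancelling factors in $c_l$ and using $\bm s\le\bm y$ gives
$c_l\Pr(S_l'\text{ contains the pair})\le\partial_i\partial_{i'}H_l(\bm y)$.
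In the same way $c_lb_{il}/s_i\le\partial_iH_l(\bm y)$. Since $S_j$ has at most $r$ balls,
\begin{equation}\label{eq:rows}
\sum_lc_lQ_{jl}\le\varepsilon,\qquad
c_lP_{jl}\le w_{jl}:=\sum_ib_{ij}\,\partial_iH_l(\bm y),\qquad
\sum_lw_{jl}\le rD .
\end{equation}

The next proof uses the discrete Bochner identity of \citet{BCDP}, which we derive for completeness. The idea of exploiting a positive semidefinite part of the interaction appears in \citet{KKO}, and in the treatment by \citet{Gob} of a theorem of \citet{CCCYZ} on the hard-core model. Here that part is the sum over $i$ in (\ref{eq:urn}). Write $N_+=\sum_is_i+\sum_jz_j$ for the number of individuals with at least one record, so that $n/r\le N_+\le n$.

\begin{mylem}\label{lem:poinc}
\begin{itemize}
\item[(a)] If $\varepsilon<1$, then $\Var f\le\mathcal E(f)/(1-\varepsilon)$ for all $f$, and
\[
\Var N_+\le\frac{(1-1/r)^2}{1-\varepsilon}\,\E N_+ .
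\]
\item[(b)] For any $\varepsilon$, if $\nu$ is the conditional distribution on a line in direction $\bm v_j$, then $\Var_\nu f\le\E_\nu[c_j(\nabla_jf)^2]$.
\item[(c)] For any $\varepsilon$, $\Var f\le n\exp(nD)\,\mathcal E(f)$.
\end{itemize}
\end{mylem}

\begin{proof}
Put $\nabla_j^*g(\bm z)=z_jg(\bm z-\bm e_j)-c_j(\bm z)g(\bm z)$. By (\ref{eq:balance}), $\E[f\,\nabla_j^*g]=\E[c_jg\nabla_jf]$. Thus $\Delta=\sum_j\nabla_j^*\nabla_j$ is self-adjoint and $\E[f\Delta f]=\mathcal E(f)$. Its kernel consists of the constants, because every state can be decreased to $\bm z=\bm0$. Direct expansion gives
\begin{align*}
\nabla_j\nabla_l^*g(\bm z)={}&1_{\{j=l\}}g(\bm z)+\{c_l(\bm z)-c_l(\bm z+\bm e_j)\}g(\bm z)\\
&+z_l\nabla_jg(\bm z-\bm e_l)-c_l(\bm z+\bm e_j)\nabla_jg(\bm z).
\end{align*}
Let $g_j=\nabla_jf$ and substitute this into $\|\Delta f\|^2=\sum_{j,l}\E[c_jg_j\nabla_j\nabla_l^*g_l]$. The quantity $c_{jl}=c_j(\bm z)c_l(\bm z+\bm e_j)$ is symmetric in $j$ and $l$. By (\ref{eq:balance}), the last two terms of the expansion contribute
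\[
\E[c_{jl}\{g_j(\bm z+\bm e_l)-g_j(\bm z)\}\nabla_jg_l]=\E[c_{jl}(\nabla_j\nabla_lf)^2]\ge0 .
\]
Consequently
\begin{equation}\label{eq:bochner}
\|\Delta f\|^2\ge\mathcal E(f)+\sum_{j,l}\E[c_jc_lP_{jl}g_jg_l].
\end{equation}

(a) The symmetry of $Q$, the inequality $2g_jg_l\le g_j^2+g_l^2$ and (\ref{eq:rows}) give $\sum_{j,l}c_jc_lQ_{jl}g_jg_l\le\varepsilon\sum_jc_jg_j^2$. With $Y_i=\sum_jb_{ij}c_jg_j$, which vanishes when $s_i=0$, we obtain from (\ref{eq:urn}) and (\ref{eq:bochner}) that
\begin{equation}\label{eq:bochner2}
\|\Delta f\|^2\ge(1-\varepsilon)\mathcal E(f)+\sum_i\E[Y_i^2/s_i].
\end{equation}
Applied to eigenfunctions, this shows that each nonzero eigenvalue of $\Delta$ is at least $1-\varepsilon$. This is the first assertion.

For the second, let $F=\sum_j\xi_jz_j+\sum_i\omega_is_i$ with constant coefficients, and solve $\Delta f=F-\E F$. Since $\nabla_jF=\xi_j-\sum_ib_{ij}\omega_i$, the Cauchy--Schwarz inequality and (\ref{eq:bochner2}) give
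\[
\Var F=\sum_j\xi_j\E[c_jg_j]-\sum_i\omega_i\E Y_i
\le\Big(\sum_j\frac{\xi_j^2\,\E z_j}{1-\varepsilon}+\sum_i\omega_i^2\,\E s_i\Big)^{1/2}\|\Delta f\| .
\]
As $\|\Delta f\|^2=\Var F$, the expression in parentheses bounds $\Var F$. Take $\omega_i=1-1/r$ and $\xi_j=1-\sum_ib_{ij}/r$. All these coefficients lie in $[0,1-1/r]$, and $F=N_+-n/r$.

(b) A line is itself a fiber of the matrix $(\bm I_k,\bm b_j)$. With only one move, the last term of (\ref{eq:bochner}) is nonnegative. The nonzero eigenvalues are then at least $1$.

(c) Join each state to $\bm0$ by a decreasing path of at most $n$ unit steps. The edge from $\bm z+\bm e_j$ to $\bm z$ is used only by states that are coordinatewise at least $\bm z+\bm e_j$. By (\ref{eq:balance}) and $c_l\le H_l(\bm y)$, their total probability is at most
\[
\pi_{\bm\lambda}(\bm z+\bm e_j)\prod_l\sum_{t\ge0}\frac{H_l(\bm y)^t}{t!}\le\pi_{\bm\lambda}(\bm z)c_j(\bm z)\exp\{H(\bm y)\}.
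\]
Also $H(\bm y)\le\sum_iy_i\partial_iH(\bm y)\le nD$. Now use $\Var f\le\E\{f(\bm z)-f(\bm0)\}^2$ and apply the Cauchy--Schwarz inequality along each path.
\end{proof}

\subsection{From differences to Gibbs updates}\label{s:sweep}

The form $\mathcal E(f)$ can be much larger than the sum of the variances on lines, so Lemma~\ref{lem:poinc} does not bound $\tau$ directly. We apply it instead to the function obtained after one sweep. Commuting differences with conditional expectations in this way is modeled on the sweeping-out argument of \citet{SZ}. Write $E_j=E_{\bm v_j}$.

\begin{mylem}\label{lem:sweep}
Suppose that $\Var f\le C_*\mathcal E(f)$ for all $f$, and put $\kappa_*=C_*r^2D^2$. Then, for any ordering of the moves,
\[
\Var(E_m\cdots E_1f)\le\frac{\kappa_*}{1+\kappa_*}\Var f,\qquad
\Var f\le4(1+\kappa_*)\sum_{j=1}^m\|f-E_jf\|^2 .
\]
\end{mylem}

\begin{proof}
Write $\|g\|_l^2=\E[c_lg^2]$ and $\gamma_{jl}=(w_{jl}w_{lj})^{1/2}$. We first show that for $j\ne l$,
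\begin{equation}\label{eq:commute}
\|\nabla_lE_jf\|_l\le\|\nabla_lf\|_l+\gamma_{jl}\|f-E_jf\| .
\end{equation}
Consider a line in direction $\bm v_j$ with conditional distribution $\nu$. If $\E_\nu c_l=0$, it contributes nothing to the left side. Otherwise, (\ref{eq:balance}) shows that the conditional distribution on the neighboring line, with $z_l$ increased by one, is the translate of $\nu^+=c_l\nu/\E_\nu c_l$. At the points of our line where $c_l>0$, therefore,
\begin{equation}\label{eq:split}
\nabla_lE_jf=\E_{\nu^+}[\nabla_lf]+\frac{\Cov_\nu(c_l,f)}{\E_\nu c_l}.
\end{equation}
By Jensen's inequality, the first term has $\|\cdot\|_l$-norm at most $\|\nabla_lf\|_l$. By Lemma~\ref{lem:poinc}(b), (\ref{eq:urn}) and (\ref{eq:rows}),
\[
\Var_\nu c_l\le\E_\nu[c_jc_l^2P_{jl}^2]=\E_\nu[c_l\,(c_lP_{jl})(c_jP_{lj})]\le\gamma_{jl}^2\,\E_\nu c_l .
\]
Hence $\Cov_\nu(c_l,f)^2/\E_\nu c_l\le\gamma_{jl}^2\Var_\nu f$. Averaging over lines bounds the norm of the second term in (\ref{eq:split}) by $\gamma_{jl}\|f-E_jf\|$, and proves (\ref{eq:commute}).

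The matrix $(\gamma_{jl})$ has operator norm at most $rD$. Indeed, for Euclidean unit vectors $\bm\xi$ and $\bm\omega$, (\ref{eq:rows}) gives
\[
\sum_{j,l}\gamma_{jl}\xi_j\omega_l\le\Big(\sum_{j,l}w_{jl}\xi_j^2\Big)^{1/2}\Big(\sum_{j,l}w_{lj}\omega_l^2\Big)^{1/2}\le rD .
\]

Put $f_0=f$, $f_j=E_jf_{j-1}$ and $\delta_j=\|f_{j-1}-f_j\|$. By orthogonality,
\[
\delta^2:=\sum_j\delta_j^2=\Var f-\Var f_m .
\]
Since $\|\nabla_lf_l\|_l=0$, repeated use of (\ref{eq:commute}) gives $\|\nabla_lf_m\|_l\le\sum_{j>l}\gamma_{jl}\delta_j$. Thus $\mathcal E(f_m)\le r^2D^2\delta^2$ and $\Var f_m\le\kappa_*\delta^2$. This is the first assertion. Equivalently, $\Var f\le(1+\kappa_*)\delta^2$.

The second assertion now follows from an inequality for products of projections \citep{Gao}, whose proof is short. Since $f_{j-1}-f_j$ is orthogonal to the range of $E_j$,
\[
\delta^2\le2\langle f,f-f_m\rangle=2\sum_j\langle f-E_jf,\,f_{j-1}-f_j\rangle
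\le2\delta\Big(\sum_j\|f-E_jf\|^2\Big)^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}(i)]
Combine Lemmas~\ref{lem:poinc}(a) and~\ref{lem:sweep}. If there is a null count, independence shows that $E_0$ commutes with the other projections. The first assertion of Lemma~\ref{lem:sweep}, applied to $E_0f$, then gives the same contraction for the full sweep. The last step of that proof holds for any projections, so the bound on $\tau$ follows as well. Finally, a Gibbs update replaces the density $f$ of the current distribution relative to the target by $E_jf$, and the $\chi^2$ divergence is $\Var f$.
\end{proof}

\subsection{The multinomial model}

We use the standard representation of (\ref{eq:mult}) as a gamma mixture of Poisson models. Put $\tilde{\bm q}=\bm q/(1-q_0)$ and $\bm x_+=(\bm s,\bm z)$. Introduce $U>0$ with joint density
\[
\pi(\bm x,u)\propto u^{\beta-1}\exp\{-u/(1-q_0)\}\prod_j\frac{(u\tilde q_j)^{x_j}}{x_j!}.
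\]
The marginal distribution of $\bm x$ is (\ref{eq:mult}). Given $U=u$, it is (\ref{eq:pois}) with $\bm\lambda=u\tilde{\bm q}$, and $x_0$ is independent of $\bm x_+$. Summing over $x_0$ shows that $U$ given $\bm x_+$ is gamma with shape $N_+ +\beta\ge\max(1,n/r)$ and rate one.

Let $J$ be the event $U\ge n/(2r)$. The median of a gamma variable with shape $a$ and rate one exceeds $a-1/3$ \citep{CR}, so $\Pr(J\mid\bm x_+)\ge1/2$. Each $a_j$ is proportional to $u^{1-\sum_ib_{ij}}$ and so does not increase with $u$. On $J$, the quantities $D$ and $\varepsilon$ are therefore at most their values at $u=n/(2r)$. In this subsection $D$, $\varepsilon$ and $\kappa$ denote the values at that point, as in Theorem~\ref{thm:explicit}(ii).

\begin{mylem}\label{lem:mixture}
Every function $g$ of $\bm x_+$ satisfies $\Var g\le M\,\E[1_J\Var(g\mid U)]$, where $M\ge1$ depends only on $n$ and $\beta$. If $n\ge2r^2$ and $\varepsilon\le1/r$, one can take $M=4r$.
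\end{mylem}

\begin{proof}
Let a subscript $u$ denote conditioning on $U=u$, and put $\psi(u)=\E_ug$. On $[n,2n]$, the gamma densities with shapes $1+\beta,\ldots,n+\beta$ are bounded below by some $c(n,\beta)>0$. Hence
\[
\E[1_J\Var(g\mid U)]\ge c(n,\beta)\int_n^{2n}\E\{g-\psi(u)\}^2\,du\ge c(n,\beta)\Var g .
\]

For the second assertion, the density of $U$ is proportional to
\[
\exp\{-\Omega(u)\}=u^{\beta-1}\exp(-u)\sum_{\bm x_+}u^{N_+}\prod_{j\ne0}\frac{\tilde q_j^{x_j}}{x_j!}.
\]
For $u\ge n/(2r)$, Lemma~\ref{lem:poinc}(a) gives $\Var_uN_+\le(1-1/r)\E_uN_+$. (When $r=1$ we have $\varepsilon=0$.) Since $\E_uN_+\ge n/r\ge2r$,
\[
\Omega''(u)=\frac{\E_uN_+-\Var_uN_+ +\beta-1}{u^2}\ge\frac{\E_uN_+}{2ru^2}.
\]
Also $\psi'(u)=\Cov_u(g,N_+)/u$, so $\psi'(u)^2/\Omega''(u)\le2(r-1)\Var_ug$.

The inequality of \citet{BL} states that $\Var\psi\le\E[(\psi')^2/\Omega'']$ under a density proportional to $\exp(-\Omega)$ on an interval where $\Omega''>0$. Apply it to $U$ given $J$. The law of total variance gives
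\[
\Var(g\mid J)\le(2r-1)\,\E[\Var(g\mid U)\mid J].
\]
Finally, $\Pr(J\mid\bm x_+)\ge1/2$ implies
$\Var g\le\E\{g-\E(g\mid J)\}^2\le2\Pr(J)\Var(g\mid J)$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:explicit}(ii) and~\ref{thm:main}(i)]
Suppose that the conclusion of Lemma~\ref{lem:sweep} holds with a common $\kappa_*$ for all $u\ge n/(2r)$. For $f\in L^2(\pi)$, let $g=E_0f=\E(f\mid\bm x_+)$, taking $g=f$ if there is no null count. Then $\Var f=\|f-g\|^2+\Var g$. Conditional independence gives
\[
\Var(g\mid U)=\Var(g\mid U,x_0)\le2\Var(f\mid U,x_0)+2\E[(f-g)^2\mid U,x_0].
\]
Let $\ell_j$ be the line through $\bm x$ in direction $\bm v_j$. Apply Lemma~\ref{lem:mixture} to $g$, and Lemma~\ref{lem:sweep} to $f$ given $(U,x_0)$. This yields
\begin{equation}\label{eq:master}
\Var f\le8M(1+\kappa_*)\Big\{\|f-E_0f\|^2+\sum_{j=1}^m\E\Var(f\mid\ell_j,U)\Big\}.
\end{equation}
Since $\E\Var(f\mid\ell_j,U)\le\E\Var(f\mid\ell_j)=\|f-E_jf\|^2$, we have $\tau(\mathcal L)\le8M(1+\kappa_*)$. Under the conditions of Theorem~\ref{thm:explicit}(ii) we may take $M=4r$ and $\kappa_*=\kappa$, which proves that statement.

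For Theorem~\ref{thm:main}(i), take $u=n/(2r)$. Then $\lambda_i\ge u\eta$ and $y_i/\lambda_i\le2r/\eta$ for $1\le i\le k$, while $\sum_{j=1}^m\lambda_{k+j}\le u$. Therefore
\[
D\le\frac r\eta\Big(\frac{2r}\eta\Big)^{r},\qquad
\varepsilon\le\frac{r^5}{n\eta^2}\Big(\frac{2r}\eta\Big)^{r}.
\]
There is thus an $n_0$, depending only on $r$ and $\eta$, such that $n\ge n_0$ implies $n\ge2r^2$ and $\varepsilon\le1/(2r)$. For these $n$ take $M=4r$ and $\kappa_*=2r^2D^2$. For $n<n_0$, take $M$ from the first assertion of Lemma~\ref{lem:mixture}, and take $\kappa_*=n\exp(nD)r^2D^2$ by Lemma~\ref{lem:poinc}(c). In both cases the constant in (\ref{eq:master}) is bounded in terms of $r$, $\eta$ and $\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
We use a standard discrete Hardy inequality. If $\nu$ is log-concave on an interval of integers, with largest probability $\nu_*$, then
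\begin{equation}\label{eq:hardy}
\Var_\nu f\le\frac4{\nu_*^2}\sum_t\min\{\nu(t),\nu(t+1)\}\{f(t+1)-f(t)\}^2 .
\end{equation}
To verify it, place a mode at $0$ and suppose that $f(0)=0$. By approximation we may take $f$ to be eventually constant in each direction. For $t\ge1$ and $i\ge0$, log-concavity gives $\nu(t+i)\nu_*\le\nu(t)\nu(i)$, so $\nu([t,\infty))\le\nu(t)/\nu_*$. Summation by parts now gives
\begin{align*}
\sum_{t\ge1}\nu(t)f(t)^2&=\sum_{t\ge1}\nu([t,\infty))\{f(t)^2-f(t-1)^2\}\\
&\le\frac2{\nu_*}\sum_{t\ge1}\nu(t)|f(t)|\,|f(t)-f(t-1)| .
\end{align*}
The Cauchy--Schwarz inequality, together with the same argument for $t\le-1$, proves (\ref{eq:hardy}). By Chebyshev's inequality, $\nu_*^{-2}$ is at most an absolute constant times one plus the variance of $\nu$.

Given $(\ell_j,U)$, the successive probability ratios of $z_j$ are $c_j/(z_j+1)$. They decrease, so the distribution is log-concave. By Lemma~\ref{lem:poinc}(b) its variance is at most its mean, and so at most $n$. Given $\bm x_+$, the null count is negative binomial with shape $N_+ +\beta\ge1$. It too is log-concave, and its variance is at most $(n+\beta)/\eta^2$.

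Apply (\ref{eq:hardy}) to each term of (\ref{eq:master}), and use
\[
\int\min\{\pi(\bm x,u),\pi(\bm x+\bm v,u)\}\,du\le\min\{\pi(\bm x),\pi(\bm x+\bm v)\}.
\]
We obtain
\[
\Var f\le C(r,\eta,\beta)\,n\sum_{\bm v\in\mathcal L}\sum_{\bm x}\min\{\pi(\bm x),\pi(\bm x+\bm v)\}\{f(\bm x+\bm v)-f(\bm x)\}^2 .
\]
The double sum is $2|\mathcal L|$ times the Dirichlet form of the unit-step algorithm.
\end{proof}

\subsection{Arbitrary initial values}

We show that $-\log\pi$ decreases geometrically in expectation until it is $O(\log n)$. The argument follows the pattern of convergence proofs for random coordinate descent \citep[e.g.,][]{Nes}. The extra difficulty is that moves are blocked when an error-free count is close to zero.

Here $c$ and $C$ denote positive constants that depend only on $\bm A$, $\bm q$ and $\beta$, and may change from line to line. Delete the rows with $y_i=0$ and all columns with a nonzero entry in those rows. The deleted counts vanish on the fiber and their moves do nothing, so this changes the speed by at most a constant factor. We still have $\sum_jq_j\le1$, and we may assume that at least one move remains. We now include the null count among the $z_j$, with $\bm b_0=\bm0$.

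Let $\mathcal P=\{\bm x\ge\bm0:\bm A\bm x=\bm y\}$ be the real fiber, and put $h(a,b)=a\log(a/b)-a+b$. We use the elementary bounds
\begin{equation}\label{eq:h}
\frac{(a-b)^2}{2\max(a,b)}\le h(a,b)\le\frac{(a-b)^2}b .
\end{equation}

\begin{mylem}\label{lem:descent}
Let $u\ge n/r$ and $W(\bm x)=\sum_jh(x_j,uq_j)$. For each $\bm x\in\mathcal P$ there is a point $\bm\xi=\bm x+t\bm v\in\mathcal P$, with $\bm v\in\mathcal L$ and $t$ real, such that
\[
W(\bm x)-W(\bm\xi)\ge c\{W(\bm x)-\min\nolimits_{\mathcal P}W\}.
\]
\end{mylem}

\begin{proof}
Let $(\bm s,\bm z)=(\bm\sigma,\bm\zeta)$ minimize $W$ on $\mathcal P$. Its entries are positive, because $\mathcal P$ contains a positive point and $h(\cdot,b)$ has derivative $-\infty$ at zero. Stationarity gives $\zeta_j=uq_{k+j}\prod_i\{\sigma_i/(uq_i)\}^{b_{ij}}$ for $j\ne0$, and
\[
\Psi:=W(\bm x)-\min W=\sum_ih(s_i,\sigma_i)+\sum_jh(z_j,\zeta_j).
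\]
Since $\sigma_i/(uq_i)\le r/q_i$, we have $\zeta_j\le C\sigma_i$ whenever $b_{ij}>0$. Thus $\sigma_i\le y_i\le C_0\sigma_i$ for a constant $C_0\ge1$. Fix $\delta>0$ so small that
\[
4dr(1+r)C_0^r\,\delta\le\exp(-1).
\]
Call row $i$ \emph{depleted} if $s_i<\delta\sigma_i$.

\emph{Step 1: a depleted row $i$ allows a decrease of at least $cy_i$.} As $s_i\le y_i/2$, some $j$ has $b_{ij}>0$ and $z_j\ge y_i/(2dr)$. Move along $-\bm v_j$ until $z_j$ has decreased by $\delta\sigma_i$. Throughout this move, $z_j\ge y_i/(4dr)\ge\zeta_j/(4dr)$ and $s_i\le(1+r)\delta\sigma_i$, while $s_l\le C_0\sigma_l$ for every $l$. The derivative of $W$ in direction $\bm v_j$ is therefore
\[
\log(z_j/\zeta_j)-\sum_lb_{lj}\log(s_l/\sigma_l)\ge-\log\{4dr(1+r)C_0^r\delta\}\ge1 .
\]
So $W$ decreases by at least $\delta\sigma_i\ge cy_i$.

\emph{Step 2: choice of a move.} Put $g_i=\log\max(s_i/\sigma_i,\delta)\le\log C_0$. Then $h(s_i,\sigma_i)\le(s_i-\sigma_i)g_i$. For a row that is not depleted this follows from convexity. For a depleted row, the left side is at most $\sigma_i$ and the right side is at least $(1-\delta)\sigma_i\log(1/\delta)\ge\sigma_i$. Since $\bm s-\bm\sigma=\sum_j(\zeta_j-z_j)\bm b_j$,
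\[
\Psi\le\sum_jT_j,\qquad T_j=h(z_j,\zeta_j)+(\zeta_j-z_j)\sum_ib_{ij}g_i .
\]
Choose $j$ with $T_j\ge\Psi/d$. Suppose first that $z_j<\zeta_j$ and that $b_{ij}>0$ for a depleted row $i$. Then $T_j\le\zeta_j(1+r\log C_0)\le Cy_i$, and Step 1 proves the lemma.

\emph{Step 3: the remaining case.} Take $\bm\xi=\bm x+t(\zeta_j-z_j)\bm v_j$ with $0<t\le\delta/C_0$. The count $s_i$ changes by $\omega_i=-tb_{ij}(\zeta_j-z_j)$. Here $|\omega_i|\le ty_i\le\delta\sigma_i$, and $\omega_i\ge0$ in every depleted row. Hence $\bm\xi\in\mathcal P$. Moreover
\[
h(s_i+\omega_i,\sigma_i)-h(s_i,\sigma_i)\le\omega_ig_i+\frac{\omega_i^2}{\delta\sigma_i}.
\]
If row $i$ is not depleted, the left side equals $\omega_ig_i+h(s_i+\omega_i,s_i)$ and (\ref{eq:h}) applies. If it is depleted, convexity and $\omega_i\ge0$ allow us first to increase $s_i$ to $\delta\sigma_i$.

When $b_{ij}>0$, both $z_j$ and $\zeta_j$ are at most $y_i\le C_0\sigma_i$. By (\ref{eq:h}), $\omega_i^2/(\delta\sigma_i)\le Ct^2h(z_j,\zeta_j)\le Ct^2\Psi$. By convexity, the term $h(z_j,\zeta_j)$ decreases by at least $t\,h(z_j,\zeta_j)$. Altogether,
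\[
W(\bm\xi)-W(\bm x)\le-tT_j+Ct^2\Psi\le(-t/d+Ct^2)\Psi .
\]
A sufficiently small constant $t$ completes the proof.
\end{proof}

Define $\Phi(\bm x)=\sum_jx_j\log\{x_j/(Nq_j)\}$. This function is convex and homogeneous of degree one, and $0\le\Phi\le CN$. Put $V=\Phi-\inf_{\mathcal P}\Phi$.

\begin{mylem}\label{lem:descent2}
Every $\bm x\in\mathcal P$ satisfies $N\le C\{n+V(\bm x)\}$. There is also a point $\bm\xi=\bm x+t\bm v\in\mathcal P$, with $\bm v\in\mathcal L$ and $t$ real, such that $V(\bm\xi)\le(1-c)V(\bm x)$.
\end{mylem}

\begin{proof}
Let $C'>1$ be a large constant. If $N>C'n$, there is a null count and $\bm x/N$ is close to $\bm e_0$. Since $\Phi(\bm e_0)=\log(1/q_0)>0$, we have $\Phi(\bm x)\ge\frac12N\log(1/q_0)$. Setting $x_0=0$ reduces $\Phi$ to at most $Cn$, which is at most $\Phi(\bm x)/2$ when $C'$ is large enough. This move at least halves $V$, and it shows that $V(\bm x)\ge cN$. The first assertion follows, as does the second when $N>C'n$. It also follows that $\Phi$ has a minimizer $\bm x^*$ with total $N^*\le C'n$.

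Now suppose that $N\le C'n$. Put $\bm w=\bm x^*-\bm x$ and $\bar w=N^*-N$, and write $N_{\bm\xi}$ for the total of a point $\bm\xi$. Let $r_j$ be the sum of column $j$ of $\bm A$. At an interior point $\bm\xi$ of the segment from $\bm x$ to $\bm x^*$, the second derivative of $\Phi$ in direction $\bm w$ is
\[
\sum_j\xi_j\Big(\frac{w_j}{\xi_j}-\frac{\bar w}{N_{\bm\xi}}\Big)^2
\ge\frac{(n\bar w/N_{\bm\xi})^2}{\sum_jr_j^2\xi_j}\ge\frac{c\bar w^2}n .
\]
Coordinates that vanish on the whole segment are omitted. We used the Cauchy--Schwarz inequality with $\sum_jr_jw_j=0$ and $\sum_jr_j\xi_j=n$. Since $\bm x^*$ is a minimizer, $V(\bm x)\ge c\bar w^2/n$.

Take $u=N\ge n/r$ in Lemma~\ref{lem:descent}. For all $\bm\xi\in\mathcal P$,
\begin{equation}\label{eq:WPhi}
W(\bm\xi)-W(\bm x)=\Phi(\bm\xi)-\Phi(\bm x)+h(N_{\bm\xi},N).
\end{equation}
At $\bm\xi=\bm x+t\bm w$ with $0<t<1$, the right side is at most $-tV(\bm x)+t^2\bar w^2/N\le(-t+Ct^2)V(\bm x)$. Thus $W(\bm x)-\min W\ge cV(\bm x)$. Lemma~\ref{lem:descent} gives a step along one move that decreases $W$ by at least $cV(\bm x)$. By (\ref{eq:WPhi}) and $h\ge0$, it decreases $\Phi$ by at least as much.
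\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Put $G=-\log\pi\ge0$ and $L_n=\log(n+2)$. By Stirling's formula,
\begin{equation}\label{eq:stirling}
G(\bm x)=V(\bm x)+G_0+O\{\log(N+2)\},
\end{equation}
where $G_0$ does not depend on $\bm x$. A distribution on $\mathbb N$ with mean $a$ has entropy at most $1+\log(1+a)$. Every count has mean $O(n)$ under $\pi$, and the null count has mean $O(n)$ given any $\bm x_+$. Consequently $\pi$, and its conditional distribution on any line, have entropy at most $CL_n$. Averaging (\ref{eq:stirling}) under $\pi$ and using $V\ge0$ gives $G_0\le CL_n$. Since $N\le C(n+V)$, it follows that
\begin{equation}\label{eq:GV}
G\le2V+CL_n .
\end{equation}

Given $\bm x$ in the fiber, take the step of Lemma~\ref{lem:descent2} and round $t$ toward zero. The result is a point $\bm\xi$ of the fiber. All three points involved have totals at most $C\{n+V(\bm x)\}$, so rounding changes $\Phi$ by at most $C\log\{n+V(\bm x)+2\}$. By (\ref{eq:stirling}) and (\ref{eq:GV}),
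\[
G(\bm\xi)\le G(\bm x)-cV(\bm x)+C\log\{n+V(\bm x)+2\}\le(1-c)G(\bm x)+CL_n .
\]
After a Gibbs update on a line $\ell$, the mean of $G$ is $-\log\pi(\ell)$ plus the entropy on $\ell$. This is at most $\min_\ell G+CL_n$. Every line through $\bm x$ has $\min_\ell G\le G(\bm x)$, and a line containing $\bm\xi$ is chosen with probability at least $1/d$. The chain $\bm x^0,\bm x^1,\ldots$ therefore satisfies
\begin{equation}\label{eq:drift}
\E[G(\bm x^{t+1})\mid\bm x^t]\le(1-c)G(\bm x^t)+CL_n .
\end{equation}

With probability at least $15/16$, the null count is updated within a constant number of iterations. Immediately after its first update, $\E N\le Cn$ whatever the initial value, so $\E G\le Cn$ by (\ref{eq:GV}) and $V\le CN$. If there is no null count, this bound holds from the start. By (\ref{eq:drift}), a further $CL_n$ iterations bring the mean of $G$ below $CL_n$, where it remains. Markov's inequality shows that, at a fixed time of order $L_n$, the state satisfies $\pi(\bm x^t)\ge(n+2)^{-C}$ with probability at least $7/8$.

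From such a state, (\ref{eq:tv}) and Theorem~\ref{thm:main}(i) give total variation distance at most $1/8$ after $CL_n$ more iterations. The distance is thus at most $1/4$ at time $\lceil C_2L_n\rceil$, for every initial value. The largest distance between two copies of the chain is then at most $1/2$. This distance is submultiplicative in time \citep[Chapter 4]{LP}, which gives the bound $2^{-l}$.
\end{proof}

\end{document}
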